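# A Short Proof of Identifiability for the Environment Model of Action-Sufficient State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns latent states from noisy signals needs to know how much of its environment model the data determine. Huang et al. (2022) answered this for linear environments in their work on Action-Sufficient state Representations (ASRs): second-order statistics fix the model up to an orthogonal transformation of the states. We give a short and elementary proof of this theorem. One lagged covariance fixes the column space of the observation matrix, so two equivalent models can be written with the same observation matrix. Cancelling that matrix shows that all their other parameters agree. The argument treats square and tall observation matrices together, and it removes an invertibility supposition made in the original proof. We also give a direct proof of the graphical characterization of ASRs.

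## 1. Introduction

In a partially observable environment, an agent records signals, actions, and rewards, but never the states that produce them. Different models of those states may explain the same records. For example, a fluctuating speedometer may reflect a changing speed or a noisy sensor. An identifiability theorem says which of these ambiguities the data can resolve.

Huang et al. (2022) support their approach to state representation learning with two results. Their Proposition 1 characterizes the state dimensions that matter for the reward, given the graph of the environment. Their Proposition 2 shows that a linear environment model is identifiable from observed data. The second result carries most of the mathematical work, and we take it as the main theorem.

Its published proof derives covariance recursions for three processes in turn: the states, the noiseless outputs, and the observed outputs. It then supposes that a certain matrix is invertible and solves a block system for the noise covariance. This settles the case of a square observation matrix. The general case requires a further argument with square submatrices. We avoid these steps by reversing the order of the reasoning: we first find the change of coordinates between two equivalent models, and only then compare their parameters. This paper contributes the following:

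- We prove the identifiability theorem, including the orthogonal equivalence of the parameters, in two short steps from the basic covariance identities of the model (Appendix C). Only elementary linear algebra is used.
- We show that three consecutive time steps suffice, that the state dimension is identified as well, and that Gaussianity is not needed.
- For completeness, we prove the characterization of ASRs and state the sense in which it holds (Appendix A). The two proofs are independent.

## 2. Environment Model and Its Structural Constraints

We first recall the model and the definition of ASRs, keeping the numbering of the propositions in Huang et al. (2022).

Let $o_t$, $a_t$, and $r_t$ be the observed signal, action, and reward, and let $s_t=(s_{1,t},\dots,s_{d,t})^\top$ be the latent state. They are generated by

$$
o_t=f(s_t,e_t),\qquad r_{t+1}=g(s_t,a_t,\epsilon_{t+1}),\qquad s_{i,t+1}=h_i(s_t,a_t,\eta_{i,t+1}), \tag{1}
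$$

with independent noises. A time-invariant directed graph records which arguments each function uses. The graph also contains the return $R_{t+1}=\sum_{k\ge0}\gamma^k r_{t+1+k}$, as a child of the rewards in this sum. For an index set $J$, write $s_t^J=(s_{i,t})_{i\in J}$.

### 2.1 Minimality and Sufficiency of ASRs

**Definition 1 (ASRs).** Let $K$ be the smallest index set such that $i\in K$ whenever $s_{i,t}\to r_{t+1}$, or $s_{i,t}\to s_{j,t+1}$ for some $j\in K$. The ASRs are $s_t^K$.

We call $J$ *sufficient* if $R_{t+1}$ is independent of $s_t$ given $(s_t^J,a_t)$. In the graph, the action $a_t$ may have no parents, as under a random policy, or parents in $s_t^K$.

**Proposition 1.** *Suppose that the distribution is Markov and faithful to the graph. Then:*

1. *$i\in K$ if and only if $s_{i,t}$ and $R_{t+1}$ are dependent given $(a_{t-1},a_t,s_{t-1}^K)$.*
2. *$K$ is sufficient and is contained in every sufficient set.*
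3. *For every policy, some policy that observes only the ASRs yields the same distribution of rewards.*

The proof is in Appendix A.

**Remarks.** Two points of interpretation matter here.

First, Huang et al. draw dashed arrows from states to actions and declare them non-causal. Such arrows cannot be edges of the graph when they leave non-ASR dimensions. Otherwise, in their Figure 1, the path $s_{1,t}\to s_{1,t+1}\to a_{t+1}\to r_{t+2}\to R_{t+1}$ would be open although $1\notin K$, and part 1 would be false.

Second, minimality concerns information about the return, as it does in the last step of their proof. An optimal action may need less. For instance, let $r_{t+1}=s_t+a_t+\epsilon_{t+1}$ with $a_t\in\{0,1\}$, and let actions have no effect on the state. Then $s_t$ is an ASR, yet the constant action $1$ is optimal.

## 3. Identifiability in Linear Cases

We now turn to the main theorem. The linear environment model is

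$$
\begin{aligned}
o_t&=D_{s\to o}^\top s_t+e_t,\\
r_{t+1}&=D_{s\to r}^\top s_t+D_{a\to r}^\top a_t+\epsilon_{t+1},\\
s_{t+1}&=D_s^\top s_t+D_{a\to s}^\top a_t+\eta_{t+1}.
\end{aligned}
$$

Put $A=D_s^\top$ and $B=D_{a\to s}^\top$, and stack the first two equations by setting

$$
y_t=\begin{pmatrix}o_t\\ r_{t+1}\end{pmatrix},\quad
C=\begin{pmatrix}D_{s\to o}^\top\\ D_{s\to r}^\top\end{pmatrix},\quad
D=\begin{pmatrix}0\\ D_{a\to r}^\top\end{pmatrix},\quad
v_t=\begin{pmatrix}e_t\\ \epsilon_{t+1}\end{pmatrix}.
$$

The model becomes

$$
y_t=Cs_t+Da_t+v_t,\qquad s_{t+1}=As_t+Ba_t+\eta_{t+1}. \tag{2}
$$

Huang et al. write $\ddot D_{s\to o}$ for $C^\top$. The noise covariances $\Sigma_e$ and $\Sigma_\epsilon$ are the diagonal blocks of $\Sigma=\operatorname{Var}(v_t)$.

**Proposition 2 (Identifiability).** *Consider two models of the form (2) that satisfy A1–A4 of Appendix B, and mark the second with tildes. Suppose that they give the same covariance matrix to $(y_\tau,a_\tau)_{\tau=t}^{t+2}$. Then their state dimensions agree, $\tilde D=D$, $\tilde\Sigma=\Sigma$, and there is an orthogonal matrix $U$ with*

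$$
\tilde C=CU,\qquad \tilde A=U^\top AU,\qquad \tilde B=U^\top B. \tag{3}
$$

*In particular, the second-order statistics of the observed data uniquely determine*

$$
\Sigma_e,\quad \Sigma_\epsilon,\quad D_{a\to r},\quad
\ddot D_{s\to o}^\top D_s^kD_{a\to s}^\top\ \ (k\ge0),\quad
\ddot D_{s\to o}^\top\ddot D_{s\to o}.
$$

The proof, in Appendix C, runs as follows. Once the direct effect $Da_t$ is subtracted from $y_t$, the covariance at lag one has the same column space as $C$. Hence $\tilde C=CU$ for some invertible $U$. After this change of coordinates, $C$ cancels from the covariances, and the two models must coincide. In particular, their process noises have equal covariances, which says that $UU^\top=I$.

**Remarks.** The product printed in the original statement is $C(A^\top)^kB$, whereas the response of the outputs to past actions is $CA^kB$. Eq. (3) shows that both are identified. The matrix that the original proof supposes to be invertible in the square case is $\Gamma_1^\top$ in the notation of Appendix C. Step 1 there shows that it always has full rank $d$.

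## 4. Related Work

The closest work is Huang et al. (2022), to whom both propositions are due. They credit the linear case without actions to Zhang and Hyvärinen (2011). We share their starting point, namely the covariances between outputs and actions and the output covariances up to lag two. The saving comes from subtracting the direct effect of the action and aligning the coordinates before solving for the remaining parameters.

The individual ideas are classical. Recovering a loading space from lagged covariances is standard for factor models of time series (Peña and Box, 1987; Lam et al., 2010). Recovering a transition matrix from the ratio of the covariances at lags two and one is a Yule–Walker argument. In the scalar case, it underlies the three-wave method of Heise (1969) for separating measurement error from true change. More general state-space models are treated by realization theory and spectral methods (Ho and Kalman, 1966; Glover and Willems, 1974; Barraquand and Gibaud, 2025). In realization theory, the change of coordinates comes from the uniqueness theorem for minimal realizations. Here it comes from an equality of two column spaces, so that theorem is not needed.

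On the graphical side, Zhang et al. (2020) show that the causal ancestors of the reward form a model-irrelevance abstraction, which is the idea behind part 3 of Proposition 1. Liu et al. (2023) use the characterization of ASRs in a finer factorization of the states. Cao and Zhou (2024) study the difference between predicting returns and choosing actions, and our second remark in Section 2.1 is an instance of it.

## 5. Conclusions and Future Work

The identifiability of the linear environment model reduces to one comparison of column spaces and one cancellation. The argument relies on the actions being uncorrelated with the current state, and on the rank conditions in A2. It would be useful to have equally short arguments for data collected under feedback, and for the parameters that remain identifiable when the transition matrix is singular.

# Appendices

## A. Proof of Proposition 1

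We use the two assumptions in the following form (Spirtes et al., 1993). By the *Markov condition*, each variable is independent of its non-descendants given its parents. By *faithfulness*, variables that are not d-separated by a set are dependent given that set. In particular, the endpoints of a directed path are dependent given any set disjoint from the path.

*Proof.*

**Step 1: dimensions in $K$.** If $i\in K$, there is a directed path from $s_{i,t}$ to $R_{t+1}$ whose interior nodes are states or rewards at times after $t$. This path avoids $(a_{t-1},a_t,s_{t-1}^K)$, and it avoids $(s_t^J,a_t)$ whenever $i\notin J$. Faithfulness therefore gives the dependence in part 1, and shows that every sufficient set contains $K$.

**Step 2: dimensions outside $K$.** Let $X=(s_{i,t})_{i\notin K}$ and $Z=(s_{t-1}^K,a_{t-1})$, and consider the list

$$
W=(s_t^K,\ a_t,\ r_{t+1},\ s_{t+1}^K,\ a_{t+1},\ r_{t+2},\ \dots),
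$$

with states entered one coordinate at a time. By Definition 1, each entry has all its parents in $Z$ or earlier in $W$. None of its descendants lies in $X$, in $Z$, or earlier in $W$. By the Markov condition, its distribution given $X$, $Z$, and the earlier entries does not depend on $X$. The chain rule then shows that $W$ is independent of $X$ given $Z$.

Both $a_t$ and $R_{t+1}$ are functions of $W$, so $R_{t+1}$ is independent of $X$ given $(Z,a_t)$. This completes part 1. The same argument, with $Z=(s_t^K,a_t)$ and the list starting at $r_{t+1}$, shows that $K$ is sufficient. This completes part 2.

**Step 3: policies.** Fix a policy $\pi$. An agent that observes only $s^K$ can draw the other initial coordinates from their conditional distribution given the initial ASRs. It can then simulate these coordinates and the signals by (1), using private noise, and apply $\pi$ to the result. The simulated variables do not appear in the equations for $s^K$ or $r$. The combined process therefore has the same initial distribution and transition law as the original process under $\pi$. This proves part 3. ∎

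## B. Assumptions of Proposition 2

The assumptions are those of Huang et al. (2022), in the notation of (2).

- **A1.** $\dim y_t\ge\dim s_t$.
- **A2.** $C$ has full column rank, and $A$ is invertible.
- **A3.** The actions are i.i.d., and the state process is stationary.
- **A4.** $\operatorname{Var}(\eta_t)=I$.

We make explicit two conventions that the original proof also uses, and regard them as part of A3.

First, the random actions and the noises are exogenous, with finite and time-invariant covariances. All we need is that, for each $t$, the vectors $s_t$ and $a_\tau,v_\tau,\eta_{\tau+1}$ ($\tau\ge t$) are pairwise uncorrelated.

Second, $V=\operatorname{Var}(a_t)$ is invertible. The original proof cancels this matrix in its first step. The condition cannot simply be dropped, since $D_{a\to r}$ has no effect on the data when $a_t\equiv0$.

## C. Proof of Proposition 2

*Proof.* Put $P=\operatorname{Var}(s_t)$, $Q=\operatorname{Var}(\eta_t)$, and

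$$
z_t=y_t-Da_t=Cs_t+v_t,\qquad \Gamma_k=\operatorname{Cov}(z_{t+k},z_t).
$$

Taking covariances in (2) and using A3 gives, for any value of $Q$,

$$
\operatorname{Cov}(y_t,a_t)=DV,\qquad \operatorname{Cov}(z_{t+1},a_t)=CBV, \tag{4}
$$

$$
\Gamma_0=CPC^\top+\Sigma,\qquad \Gamma_1=C(AP)C^\top,\qquad \Gamma_2=C(A^2P)C^\top, \tag{5}
$$

$$
P=APA^\top+BVB^\top+Q. \tag{6}
$$

The two models share $V$, so by (4) they share $D$. Thus $z_t$ is the same linear function of the data in both, and they share all the left-hand sides in (4) and (5).

**Step 1: align the coordinates.** By (6) and A4, $P\succeq I$, so $AP$ is invertible. Since $C^\top$ is surjective, $\Gamma_1=C(AP)C^\top$ has the same column space as $C$. The same holds for $\tilde C$. The columns of $C$ and of $\tilde C$ are therefore two bases of one space. Hence the state dimensions agree, and $\tilde C=CU$ for an invertible matrix $U$.

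Now use $U\tilde s_t$ as the state of the second model. This leaves its data unchanged and replaces $(\tilde C,\tilde A,\tilde B,\tilde Q)$ by

$$
(C,\ \ U\tilde AU^{-1},\ \ U\tilde B,\ \ UU^\top).
$$

**Step 2: cancel $C$.** Both models now satisfy (4)–(6) with the same $C$, which has a left inverse. By (4) and (5), they share $B$, $AP$, and $A^2P$. They therefore share, in turn,

$$
A=(A^2P)(AP)^{-1},\qquad P=A^{-1}(AP),
$$

$$
\Sigma=\Gamma_0-CPC^\top,\qquad Q=P-APA^\top-BVB^\top.
$$

That is, $U\tilde B=B$, $U\tilde AU^{-1}=A$, $\tilde\Sigma=\Sigma$, and $UU^\top=I$. This proves (3).

Finally, $\Sigma_e$ and $\Sigma_\epsilon$ are blocks of $\Sigma$, and $D_{a\to r}^\top$ is a block of $D$. The remaining quantities in the proposition are $C(A^\top)^kB$ and $CC^\top$, and the substitution (3) leaves them unchanged. ∎
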